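# A Logarithmic Law for the Price of Sparsity in Portfolio Optimization with Transaction Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse portfolio models with transaction costs limit the investor to $K$ assets, but do not say how much wealth this limit forfeits. Without costs, the worst loss of growth rate is of order $1/K$. In this paper, we show that a proportional cost rate $\gamma$ changes this law. Over all markets with bounded price relatives, the worst loss is of order $1/K+\gamma/\log(e+\gamma K)$, uniformly in $K$ and $\gamma$. Thus, for any fixed $\gamma>0$, guaranteeing growth within $\varepsilon$ of the optimum takes $\exp(\Theta(1/\varepsilon))$ assets instead of $\Theta(1/\varepsilon)$. We then find the leading constant. As $\gamma\to0$ and $\gamma K\to\infty$, the long-run loss in any market is at most $(2D+o(1))\gamma/\log(\gamma K)$, where $D$ is the relative entropy by which prices move the optimal weights in one period. Markets of independent stocks show that the resulting worst-case constant is exact. Finally, we prove that the minimax regret against $s$-sparse constant rebalanced portfolios, for $s<K<2s$, is of order $T^{1/3}+\sqrt{\gamma T/\log(e+\gamma^3T)}$.

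## 1. Introduction

How many stocks an investor needs is an old question (Evans & Archer, 1968). For growth-optimal investment without costs it has a clean answer. Sampling $K$ assets from any portfolio loses $O(1/K)$ of logarithmic return per period, however large the market is. This makes a cardinality constraint look cheap.

On the other hand, a sampled portfolio stays diversified only if it is rebalanced, and rebalancing costs money. Yao & Zhang (2026) recently combined a cardinality constraint and transaction costs in one model, with the aim of keeping high net wealth on few assets. Their theory concerns the solution of a single rebalancing step. What the constraint does to cumulative wealth is examined only by experiment.

In this paper, we determine that effect in their wealth model. There are two difficulties. For an upper bound, a few positions must follow an arbitrary dense strategy while adding very little turnover to its own. For a lower bound, we must control every dynamic $K$-sparse strategy, including those that almost never trade. Our main contributions are as follows.

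- We prove that the worst loss of growth rate has order $1/K+\gamma/\log(e+\gamma K)$. The upper bound is attained by a simple online algorithm, which sparsifies any strategy on any price sequence.

- We find the exact leading constant for small costs and large $\gamma K$, together with a bound for each individual market.

- We determine the minimax regret against $s$-sparse constant rebalanced portfolios for $s<K<2s$, uniformly in the cost rate. Any small positive rate raises it from $T^{1/3}$ to $\sqrt{T/\log T}$.

Section 2 reviews related works. Section 3 presents the model, the algorithm and the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Related Works

### 2.1. Sparse Portfolio Selection

Lai et al. (2018) introduced sparsity into short-term portfolio optimization. Yao & Zhang (2026) added a turnover penalty and proposed the update

$$w_{t+1}\in\arg\min_{w\in\Delta_m,\ \|w\|_0\le K}\ -q_t^\top w+\lambda\|w-\hat w_t\|_1, \tag{1}$$

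where $\Delta_m$ is the simplex, $q_t$ is a price forecast and $\hat w_t$ is the current allocation. Our lower bounds apply to (1) with any forecast computed from past prices.

The frictionless rate $1/K$ comes from Maurey's sampling argument (Pisier, 1981); see Li & Barron (2000) and Shalev-Shwartz et al. (2010). It is also known that a buy-and-hold portfolio of $K$ independent stocks stays diversified only for a time of order $\log K$ (Ben Arous et al., 2005; Peters & Klein, 2013). Chatterjee & Diaconis (2018) prove a related entropy threshold for importance sampling. These results suggest the scale $1/\log K$, but they involve neither costs nor optimization over trading strategies.

### 2.2. Transaction Cost Optimization

We use the accounting of Li et al. (2017), as Yao & Zhang (2026) do. In period $t$ the investor holds $w_t\in\Delta_m$, and the price relatives $x_t$ move the allocation to $\hat w_t=(w_t\circ x_t)/(w_t^\top x_t)$, where $\circ$ is the elementwise product. The fraction $\theta_t$ of wealth left after rebalancing and the cumulative wealth $S_T$ satisfy

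$$1=\theta_t+\gamma\|\hat w_t-\theta_tw_{t+1}\|_1,\qquad S_T=\prod_{t=1}^T\theta_{t-1}\,w_t^\top x_t. \tag{2}$$

The fee for the first purchase is the same for all strategies, so we set $\theta_0=1$.

Growth-optimal investment with costs is understood for horse races (Iyengar & Cover, 2000), and small-cost expansions are known with one risky asset (Janeček & Shreve, 2004). Without a cardinality constraint, the $O(\log T)$ regret of Cover (1991) survives costs (Blum & Kalai, 1999). With the constraint, algorithms for experts with switching costs give $O(\sqrt T)$ (Kalai & Vempala, 2005; Altschuler & Talwar, 2018). Saad & Blanchard (2022) and Bhaskara et al. (2022) obtain faster rates, without costs, from two independent draws of a randomized learner. We borrow that idea in Section 3.4.

## 3. The Price of Sparsity under Transaction Cost

In this section, we first define the price of sparsity and state the main theorem. We then give the upper and lower bounds behind it, and finally turn to regret.

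### 3.1. Model and Main Theorem

Fix $B>0$, and assume $x_t\in[e^{-B},e^B]^m$ and $0\le\gamma\le1/2$. A *strategy* chooses $w_t$ from $x_1,\dots,x_{t-1}$, possibly using randomness independent of the prices. It is *$K$-sparse* if $\|w_t\|_0\le K$ always. A *market* is a random sequence $x_1,\dots,x_T$ with finitely many values and arbitrary dependence. Unless stated otherwise, the constants $C$, $\Lambda_0$ and those hidden in $\asymp$ and $O(\cdot)$ depend only on $B$.

**Definition 3.1.** For a market, let $g_T(K)$ be the maximum of $\frac1T\mathbb E\log S_T$ over $K$-sparse strategies. The *price of sparsity* is

$$\Pi(K,\gamma)=\limsup_{T\to\infty}\ \sup_{m,\ \text{markets}}\ \big(g_T(m)-g_T(K)\big).$$

By averaging, the maximum in $g_T(K)$ is attained by a deterministic strategy. We write

$$\Gamma(K,\gamma)=\frac1K+\frac{\gamma}{\log(e+\gamma K)},\qquad \Lambda=\log(\gamma K).$$

**Theorem 3.2.** *The following statements hold:*

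*(i) $\Pi(K,\gamma)\asymp\Gamma(K,\gamma)$ for all $K\ge1$ and $0\le\gamma\le1/2$.*

*(ii) Let $A=2B/(1-e^{-2B})$ and $D_{\max}=A-1-\log A$. If $\Lambda\ge\Lambda_0$, then*

$$\Pi(K,\gamma)=\frac{2\gamma}{\log(\gamma K)}\Big(D_{\max}+O\big(\gamma+\Lambda^{-1/2}\big)\Big).$$

The proof is given in Appendix A.5. The frictionless order $1/K$ persists up to $K\approx1/\gamma$, after which further assets help only logarithmically. Guaranteeing a loss $\varepsilon\le\gamma/C$ takes $\gamma^{-1}\exp(\Theta(\gamma/\varepsilon))$ assets.

### 3.2. Token Sampling Algorithm

Fix a reference strategy and a price sequence. Let $V_t=S_{t-1}\theta_{t-1}$ be its wealth at time $t$, the start of period $t$. Its holdings are $h_t=V_tw_t$ before prices move and $y_t=h_t\circ x_t$ afterwards. There is no trade after period $T$, so $h_{T+1}=y_T$ and $V_{T+1}=S_T$.

A *token* is a random position in one asset that follows one unit of money through the reference strategy. When bought at time $\tau$, it has value 1 and is placed in asset $i$ with probability $w_{\tau,i}$. At the trade $y_t\to h_{t+1}$, a token in asset $i$ is sold with probability $(y_{t,i}-h_{t+1,i})_+/y_{t,i}$. Its net proceeds then buy one asset $j$, drawn with probability proportional to $(h_{t+1,j}-y_{t,j})_+$.

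Let $i_t$ be the token's asset at time $t$, and let $Z_t$ be its value divided by $V_t/V_\tau$.

**Lemma 3.3.** *For all $t\ge\tau$, $\mathbb E[Z_te_{i_t}]=w_t$, where $e_i$ is the $i$-th unit vector.*

Thus a token reproduces the reference strategy in the mean, fees included.

---

**Algorithm 1** Token sampling

**Input:** reference strategy, budget $K$, block length $L$.

1. At times $1,L+1,2L+1,\dots$, convert all wealth into $K$ independent tokens of equal value.
2. Between these times, let each token make its own trades.

---

**Proposition 3.4.** *There is $L=L(K,\gamma,B)$ such that, for every reference strategy and price sequence, Algorithm 1 satisfies*

$$\mathbb E\log S_T^{\rm alg}\ge\log S_T^{\rm ref}-C\,\Gamma(K,\gamma)\,T.$$

Both results are proved in Appendix A.2.

### 3.3. Sharp Upper and Lower Bounds

To reach the exact constant, we renew each token separately, when its share of wealth leaves a wide window. This resembles splitting and Russian roulette in Monte Carlo simulation (Kahn & Harris, 1951). The optimality of the reference strategy lets us count the renewals by relative entropy.

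**Theorem 3.5.** *In any market, let $(w_t)$ be a deterministic strategy attaining $g_T(m)$, and put $D=\frac1T\sum_t\mathbb E\,\mathrm{KL}(\hat w_t\|w_t)$. If $\Lambda\ge\Lambda_0$, then*

$$g_T(m)-g_T(K)\le\frac{2\gamma}{\Lambda}\Big(D+C\gamma+C\frac{\log\Lambda}{\Lambda}\Big)+\frac{C\gamma}{T}.$$

The matching lower bound already holds for independent stocks.

**Theorem 3.6.** *Let all $x_{t,i}$ be independent copies of a variable $X$. Put $\bar X=X/\mathbb EX$ and $D_X=\mathbb E[\bar X\log\bar X]$. For all $m$ and $T$:*

*(i) $g_T(m)\ge\log\mathbb EX-C\,\Gamma(m,\gamma)$;*

*(ii) $g_T(K)\le\log\mathbb EX-\mathrm{Var}(\bar X)/(CK)$;*

*(iii) if $\Lambda\ge\Lambda_0$, then*

$$g_T(K)\le\log\mathbb EX-\frac{2\gamma}{(1+2\gamma)\Lambda}\big(D_X-C\Lambda^{-1/2}\big)+\frac{2\gamma}T.$$

The proofs are given in Appendices A.3 and A.4. The lower bound adds to wealth a small bonus for diversification. The bonus is too flat to justify any trade, yet price movements erode it in every period.

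### 3.4. Regret against Sparse Portfolios

The same mechanism governs learning. Let $S_T(u)$ be the wealth (2) of the constant rebalanced portfolio $w_t\equiv u$, and define

$$R_T=\inf_{K\text{-sparse strategies}}\ \sup_{x_1,\dots,x_T}\Big(\max_{u\in\Delta_m,\ \|u\|_0\le s}\log S_T(u)-\mathbb E\log S_T\Big).$$

For $s<K<2s$, the investor can hold any one benchmark and an extra asset, but cannot hold two disjoint benchmarks of size $s$.

**Theorem 3.7.** *Let $s<K<2s\le m$, and let $\gamma_0\le1/2$ satisfy $\gamma_0<\tanh(B/2)$. For all $\gamma\in[0,\gamma_0]$ and $T\ge T_0$,*

$$R_T\asymp T^{1/3}+\sqrt{\frac{\gamma T}{\log(e+\gamma^3T)}},$$

*where $T_0$ and the implied constants depend only on $B$, $\gamma_0$ and $m$.*

The two bounds are proved in Appendices A.6 and A.7. In contrast with the theorem of Blum & Kalai (1999), costs change the exponent of the regret under this cardinality constraint.

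## 4. Concluding Remarks

In this paper, we determined the growth lost to a cardinality constraint under proportional costs, and the regret against sparse benchmarks for $s<K<2s$. In both problems, a fixed cost turns a polynomial gain into a logarithmic one. Our guarantees concern expected logarithmic wealth, and Theorem 3.5 uses the growth-optimal strategy of the market as its reference. The leading constant is identified up to an error $O(\gamma)$. Its exact value at a fixed positive cost rate remains open.

# A. Theoretical Analysis

## A.1. Notation and Preliminaries

Write $|v|=\|v\|_1$, $\ell=2B+11$ and $c=\log\frac{1+\gamma}{1-\gamma}$. Then $c\le3\gamma$ and $e^c\le3$. Define

$$\psi(z)=\sum_i(z_i+\gamma|z_i|)=\max\{p^\top z:p\in[1-\gamma,1+\gamma]^m\}.$$

Equation (2) says that $\psi(h_{t+1}-y_t)=0$. Call a trade $y\to h$ between nonnegative holdings *feasible* if $\psi(h-y)\le0$. We use three facts freely.

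- Sums, averages and compositions of feasible trades are feasible, since $\psi$ is sublinear.
- Any trade with $|h|\le e^{-c}|y|$ is feasible. Hence $\theta_t\in[e^{-c},1]$, and the one-period logarithmic growths of any two strategies or tokens differ by at most $2B+c\le\ell$.
- Given a sequence of feasible trades, the strategy with the same weights has at least as much wealth. This follows by induction, because $\psi$ is homogeneous and strictly increasing in each coordinate.

The triangle inequality in (2) also gives

$$1-\theta_t\le\frac{\gamma}{1-\gamma}\,|\hat w_t-w_{t+1}|. \tag{3}$$

Both lower bounds use the following potential, which is in the spirit of the generating functions of Fernholz (2002).

**Lemma A.1.** *Let $\zeta\ge0$ be bounded and measurable with $\int_0^1\zeta\le\nu$. For nonzero $h\ge0$, define*

$$\varphi(f)=\int_0^1\min(f,u)\,\zeta(u)\,du,\qquad F(h)=|h|+\sum_i|h|\,\varphi(h_i/|h|).$$

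*Then $F$ and each of its summands are concave and positively homogeneous. Moreover,*

$$|h|\le F(h)\le(1+\nu)|h|,\qquad 1\le\partial_iF\le1+2\nu,\qquad\partial_iF\le(1+\nu)\,\partial_jF.$$

*Proof.* We have $\varphi(0)=0$, $0\le\varphi'\le\nu$ and $\varphi''=-\zeta$ almost everywhere. The perspective of a concave function is concave. With $\pi=h/|h|$,

$$\partial_iF=1+\sum_j\big(\varphi(\pi_j)-\pi_j\varphi'(\pi_j)\big)+\varphi'(\pi_i).$$

The sum lies in $[0,\nu]$ and does not depend on $i$. The claims follow. $\square$

## A.2. Proofs of Lemma 3.3 and Proposition 3.4

*Proof of Lemma 3.3.* A token that is sold keeps the fraction $e^{-c}$ of its value. The equation $\psi(h-y)=0$ gives $|(h-y)_+|=e^{-c}|(y-h)_+|$. So if the token's mean holdings are $y/V_\tau$ before the trade, afterwards they are

$$\big(y-(y-h)_++(h-y)_+\big)/V_\tau=h/V_\tau.$$

Price moves act linearly on holdings, and the lemma follows by induction. $\square$

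*Proof of Proposition 3.4.* Over a block of $k\le L$ periods, the ratio of the algorithm's wealth to the reference wealth is multiplied by a factor $\bar Z$. It is the average of $K$ independent variables of mean 1 with values in $[e^{-\ell k},e^{\ell k}]$, each of variance at most $e^{\ell k}$. Since $-\log z\le(1-z)+(1-z)^2/z$,

$$-\mathbb E\log\bar Z\le\frac{e^{2\ell k}}K\le\frac kL\cdot\frac{e^{2\ell L}}K.$$

There are at most $T/L$ paid conversions, each costing at most $c$ in logarithmic wealth. The loss per period is therefore at most $(c+e^{2\ell L}/K)/L$.

Take $L=\max\{1,\lfloor\log(e+\gamma K)/(4\ell)\rfloor\}$. If $L=1$, then $\gamma K\le C$ and the loss is $O(1/K)$. Otherwise $e^{2\ell L}\le\gamma K$, and the loss is at most $4\gamma/L$. $\square$

## A.3. Proof of Theorem 3.5

Take the optimal strategy as reference, and consider a token bought at time 1. Let $\omega$ be its random seed, with law $\mu$. Let $\mathcal G_t$ be generated by $x_1,\dots,x_{t-1}$ and the token's path up to time $t$. We first prove a form of the existence of shadow prices (cf. Kallsen & Muhle-Karbe, 2011).

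**Lemma A.2.** *We have $\mathbb E[Z_{T+1}\mid\mathcal G_t]=\lambda_tZ_t$ with $\lambda_t\in[e^{-c},e^c]$.*

*Proof.* Fix a history $x_1,\dots,x_{t-1}$ of positive probability. For each asset $i$ held at time $t$, start a unit token in $i$. Its holdings, averaged over the seed, form a nonanticipating sequence of feasible trades. Let $M_i$ be the terminal wealth of this sequence.

By Lemma 3.3, $S_T=\sum_ih_{t,i}M_i$. Put $\lambda^{(i)}=V_t\,\mathbb E[M_i/S_T\mid x_1,\dots,x_{t-1}]$. Then $\lambda_t=\lambda^{(i_t)}$ and $\sum_iw_{t,i}\lambda^{(i)}=1$.

On this history, exchange a small amount $\epsilon$ of asset $i$ for $e^{-c}\epsilon$ of another held asset $j$, and continue with the sequences above. The terminal wealth becomes $S_T+\epsilon(e^{-c}M_j-M_i)$. Differentiating its expected logarithm at $\epsilon=0$, optimality gives $e^{-c}\lambda^{(j)}\le\lambda^{(i)}$. So the $\lambda^{(i)}$ are within a factor $e^c$ of each other and have weighted mean 1. $\square$

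*Proof of Theorem 3.5.* **Step 1: the sparse strategy.** Put

$$v_-=2/K,\qquad v_*=\Lambda v_-,\qquad v_+=\gamma/\Lambda^4.$$

For large $\Lambda$ these are in increasing order. Give the token a *size* $v_t$, starting from $v_1=v_*$. Let $v'_{t+1}=v_tZ_{t+1}/Z_t$. If $v'_{t+1}\in[v_-,v_+]$, set $v_{t+1}=v'_{t+1}$. Otherwise set $v_{t+1}=v_*$ and call this a *reset* at time $t+1$. The ratio $n_t=Z_t/v_t$ changes only at resets.

Independently of the market, draw a Poisson process of pairs $(\omega,u)$, $u>0$, with intensity $\mu\otimes du$. Summing over its points, define

$$H_t=\sum_{u\le n_t(\omega)}v_t(\omega)\,e_{i_t(\omega)},\qquad H'_{t+1}=\sum_{u\le n_t(\omega)}v'_{t+1}(\omega)\,e_{i_{t+1}(\omega)}.$$

Call time $t$ *good* if the first sum has at most $K$ terms and $|H_t|\ge1/2$. The investor holds $H_t/|H_t|$ at good times and $e_1$ otherwise. This strategy is nonanticipating and $K$-sparse.

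**Step 2: the loss in one period.** Condition on the prices. A sum of a function $f$ over a Poisson process has mean $\int f$ and variance $\int f^2$. Since $\mathbb E_\mu Z_t=1$, both $|H_t|$ and $|H'_{t+1}|$ have mean 1 and variance at most $e^\ell v_+$. The number of terms is Poisson with mean $\mathbb E_\mu n_t\le K/2$. By Chebyshev's inequality, a time is bad with probability at most $Cv_+$.

Seeds without a reset at $t+1$ contribute equally to $H_{t+1}$ and $H'_{t+1}$. Hence

$$\mathbb E|H_{t+1}-H'_{t+1}|\le2\rho_{t+1},\qquad\rho_t:=\mathbb E_\mu[Z_t;\ \text{reset at }t].$$

Suppose that $t$ and $t+1$ are good. The investor can let every token make its own trade, and then move from the weights of $H'_{t+1}$ to those of $H_{t+1}$. By (3), this last move costs at most

$$\gamma(1+C\gamma)\Big(|H_{t+1}-H'_{t+1}|+\big||H_{t+1}|-1\big|+\big||H'_{t+1}|-1\big|\Big)$$

in logarithmic wealth. Apart from this cost, the investor's logarithmic growth minus that of the reference is

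$$\log\frac{|H'_{t+1}|}{|H_t|}\ge|H'_{t+1}|-|H_t|-C\big(|H'_{t+1}|-1\big)^2,$$

where we used $|H'_{t+1}|\ge e^{-\ell}/2$.

The variable $|H'_{t+1}|-|H_t|$ has mean zero. By Cauchy–Schwarz, restricting it to the good event changes its mean by at most $Cv_+$. On the bad event the loss is at most $\ell$. The expected loss in period $t$ is thus at most

$$2\gamma(1+C\gamma)\rho_{t+1}+Cv_++C\gamma\sqrt{v_+}\ \le\ 2\gamma(1+C\gamma)\rho_{t+1}+C\gamma/\Lambda^2. \tag{4}$$

**Step 3: counting resets.** Let $\mathbb P^*$ have density $Z_{T+1}$ with respect to the joint law of the market and one seed. Let $N$ count all resets, and let $N_-$ count those with $v'<v_-$. Lemma A.2 gives

$$\sum_t\mathbb E\rho_t\le e^c\,\mathbb E^*N.$$

A *cycle* starts at time 1 or at a reset, and ends at the next reset. If it ends below $v_-$, then $Z$ has fallen by a factor of at least $\Lambda$. By Lemma A.2 at the two stopping times, this has conditional $\mathbb P^*$-probability at most $e^{2c}/\Lambda$. Hence $\mathbb E^*N_-\le9(1+\mathbb E^*N)/\Lambda$.

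Summing the changes of $\log Z$ over all cycles, including the unfinished one,

$$\log Z_{T+1}\ge(N-N_-)\log(v_+/v_*)-(N_-+1)(\log\Lambda+\ell).$$

Since $\log(v_+/v_*)=\Lambda-5\log\Lambda-\log2$, we obtain

$$\mathbb E^*N\le\frac{\mathbb E^*\log Z_{T+1}+C\log\Lambda}{\Lambda-C\log\Lambda}. \tag{5}$$

Finally, $Z_{t+1}/Z_t$ is within a factor $e^c$ of the bounded variable $r_t=x_{t,i_t}/(w_t^\top x_t)$. Lemmas A.2 and 3.3 give

$$\mathbb E^*\log\frac{Z_{t+1}}{Z_t}=\mathbb E\Big[\lambda_{t+1}Z_{t+1}\log\frac{Z_{t+1}}{Z_t}\Big]=\mathbb E[Z_tr_t\log r_t]+O(\gamma)=\mathbb E\,\mathrm{KL}(\hat w_t\|w_t)+O(\gamma).$$

Thus $\mathbb E^*\log Z_{T+1}\le T(D+C\gamma)$. Summing (4) and using (5) and $D\le2B$ proves the theorem. $\square$

## A.4. Proof of Theorem 3.6

*Proof.* Divide all price relatives by $\mathbb EX$. Then $\mathbb EX=1$ and $X\in[e^{-2B},e^{2B}]$.

For Item (i), rebalance to equal weights on all $m$ assets every $L$ periods. The growth over a block is an average of $m$ independent variables of mean 1. The proof of Proposition 3.4 applies with $m$ in place of $K$.

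For the other items, take $F$ from Lemma A.1 with $\nu\le2\gamma$. As $(1+2\gamma)(1-\gamma)\le1+\gamma$, the gradient of $F$ is a positive multiple of a vector in $[1-\gamma,1+\gamma]^m$. By concavity, no feasible trade increases $F$. It remains to bound the effect of a price move.

Condition on the past, and scale the holdings to a $K$-sparse $\pi\in\Delta_m$. Put $y=\pi\circ x_t$ and $U=F(y)/F(\pi)-1$. Since $U$ is bounded, $\log(1+U)\le U-4b_0U^2$ for some $b_0=b_0(B)>0$.

The variables $\mathbb E[F(y)\mid x_{t,i}]$ are independent, and the $i$-th has slope at least $\pi_i$ as a function of $x_{t,i}$. By orthogonal projection, $\mathrm{Var}\,F(y)\ge\mathrm{Var}(X)\sum_i\pi_i^2$. Since $F(\pi)\le2$,

$$\mathbb E\log(1+U)\le\mathbb EU-b_0\mathrm{Var}(X)\sum_i\pi_i^2. \tag{6}$$

With $\zeta=0$ we have $\mathbb EU=0$, and $\sum_i\pi_i^2\ge1/K$ gives Item (ii).

We next show Item (iii). We may assume $D_X\ge C\Lambda^{-1/2}$, since otherwise it follows from Item (ii). Put $\epsilon=\Lambda^{-1/2}$ and $\kappa=2\gamma/\Lambda$. Let $\zeta(f)=\kappa/f$ on $J=[\epsilon/K,\epsilon\gamma]$ and $\zeta=0$ elsewhere. Then $\int\zeta=2\gamma$, and $\varphi(f)+\kappa f\log f$ is affine on $J$.

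Call asset $i$ *small* if $\pi_i<e^{2B}\epsilon/K$, *large* if $\pi_i>e^{-2B}\epsilon\gamma$, and *medium* otherwise. Put $W_i=1+\pi_i(X-1)$. Jensen's inequality, first in the other coordinates and then in the $i$-th, gives

$$\mathbb E\big[|y|\,\varphi(y_i/|y|)\big]\le\mathbb E\big[W_i\,\varphi(\pi_iX/W_i)\big]\le\varphi(\pi_i).$$

For a medium asset, $\pi_iX/W_i\in J$, so the middle expression equals

$$\varphi(\pi_i)-\kappa\pi_i\,\mathbb E[X\log(X/W_i)]\le\varphi(\pi_i)-\kappa\pi_i(D_X-C\epsilon).$$

Here we used $\mathbb E[X\log W_i]\le\pi_i\mathrm{Var}(X)$.

For a large asset, $b_0\pi_i\ge\kappa=2\gamma\epsilon^2$ once $\Lambda\ge\Lambda_0$. Also $\mathrm{Var}(X)\ge D_X$, because $\log X\le X-1$. So each large asset contributes at most $-\kappa\pi_iD_X$ to the last term of (6).

By $K$-sparsity, the small assets have total weight at most $e^{2B}\epsilon$. Since $F(\pi)\le1+2\gamma$, inequality (6) yields

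$$\mathbb E\log(1+U)\le-\frac{\kappa}{1+2\gamma}(D_X-C\epsilon).$$

Sum over periods, and use $S_T\le F(y_T)$ and $\log F(h_1)\le2\gamma$. $\square$

## A.5. Proof of Theorem 3.2

*Proof.* We first maximize $D_X$. Rescale $X$ to $[1,e^{2B}]$. Convexity gives $X\log X\le A(X-1)$, with equality at the endpoints. With $a=\mathbb EX$,

$$D_X\le A(1-1/a)-\log a\le D_{\max}.$$

Equality holds for the law on the endpoints with mean $A\in(1,e^{2B})$. Applying the inequality to $X=x_{t,i}$ with $i\sim w_t$ gives $D\le D_{\max}$ in every market.

The upper bounds now follow from Proposition 3.4 and Theorem 3.5. For the lower bounds, apply Theorem 3.6 to the extremal law and let $m,T\to\infty$. This gives the lower bound of Item (ii). It also gives $\Pi\ge1/(CK)$ always, and $\Pi\ge\gamma/(C\Lambda)$ when $\Lambda$ exceeds a constant. Otherwise $\gamma\le C/K$, so Item (i) follows. $\square$

## A.6. Proof of the Lower Bound in Theorem 3.7

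*Proof.* Here constants depend on $B$, $\gamma_0$ and $s$. We may assume $m=2s$. Indeed, any further assets can be made copies of asset 1, and merging positions in copies preserves feasibility and sparsity. It suffices to bound the expected regret in one random market.

**Step 1: the market.** Since $\gamma_0<\tanh(B/2)$, there are $\beta\in(\gamma_0,1)$ and $\sigma_0\in(0,1]$ with $e^{\sigma_0}\frac{1+\beta}{1-\beta}\le e^B$. Split the assets into groups $A_1,A_2$ of size $s$. Let $\mathcal E$ consist of the vectors $e_i-e_j$ with $i\ne j$ in the same group.

Put $d_0=0$ and draw $d_1$ uniformly from $\mathcal E$. For $t\ge2$, set $d_t=-d_{t-1}$ with probability $\gamma/\beta$, and otherwise draw $d_t$ uniformly from $\mathcal E$. Let $\xi_t$ be independent uniform signs. For $\sigma\le\sigma_0$, define

$$p_{t,k}=1-\gamma d_{t,k},\qquad x_{t,k}=e^{\pm\sigma\xi_t}\,\frac{1+\beta d_{t,k}}{p_{t,k}}\in[e^{-B},e^B],$$

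with sign $+$ on $A_1$ and $-$ on $A_2$. By construction,

$$\mathbb E[1+\beta d_{t,k}\mid\text{past}]=p_{t-1,k}. \tag{7}$$

Consider one unit in each asset of a group, and ignore the common factor $e^{\pm\sigma\xi_t}$. A move $e_i-e_j$ in that group creates a surplus $(\beta+\gamma)/(1-\gamma)$ in $i$ and a deficit $(\beta+\gamma)/(1+\gamma)$ in $j$. After fees, the surplus exactly pays for the deficit. Hence the equal-weight portfolios on the two groups earn at least $\exp(\pm\sigma\sum_t\xi_t)$. By Khintchine's inequality,

$$\mathbb E\max_u\log S_T(u)\ge\sigma\,\mathbb E\Big|\sum_t\xi_t\Big|\ge\sigma\sqrt{T/3}. \tag{8}$$

**Step 2: trades.** For the investor's holdings, define $a_t,\hat a_t\in\mathbb R_+^2$ by

$$a_{t,g}=\sum_{k\in A_g}p_{t-1,k}h_{t,k},\qquad\hat a_{t,g}=\sum_{k\in A_g}p_{t,k}y_{t,k}.$$

Apply Lemma A.1 in dimension two, with $\nu=\gamma$ and the nonincreasing function

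$$\zeta(f)=\Big(\frac{\kappa}{f+\delta}-1\Big)_+.$$

The parameters $\kappa\le1/2$ and $\delta>0$ are chosen in Step 4 so that $\int\zeta\le\gamma$.

The vector $p_t$ equals 1 on one whole group. Multiply it there by any factor in $[(1+\gamma)^{-1},1+\gamma]$; the result stays in $[1-\gamma,1+\gamma]^m$. The ratio of the two partial derivatives of $F$ is such a factor. Feasibility therefore gives $\nabla F(\hat a_t)^\top(a_{t+1}-\hat a_t)\le0$, and so $F(a_{t+1})\le F(\hat a_t)$.

**Step 3: price moves.** Condition on the past and on $h=h_t$. Since $K<2s$, some asset $j$ has $h_j=0$. By symmetry, assume $j\in A_2$. Scale so that $a_t=(1-f,f)$. Then $\hat a_t=e^{\sigma\xi_t}\tilde a(d_t,\xi_t)$, where

$$\tilde a(d,\xi)=\Big(\sum_{k\in A_1}h_k(1+\beta d_k),\ \ e^{-2\sigma\xi}\sum_{k\in A_2}h_k(1+\beta d_k)\Big).$$

The factor $e^{\sigma\xi_t}$ does not affect $\mathbb E\log F$. We claim that, for a constant $b_1>0$,

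$$\mathbb E\log F(\hat a_t)-\log F(a_t)\le6\sigma^2f-b_1\frac{\kappa f^2}{e^{4B}f+\delta}. \tag{9}$$

For $f=0$, this follows from (7) and Jensen's inequality. Otherwise choose $i\in A_2$ with $h_i\ge f/(2s)$, and put $d^*=e_i-e_j$. Each of $\pm d^*$ has probability at least $q=(1-\gamma_0/\beta)/(2s^2)$.

Modify the law of $d_t$ by moving mass $q$ from each of $\pm d^*$ to $0$. This preserves its mean. By (7) and Jensen's inequality, the modified expectation of $\log F(\tilde a)$ is at most

$$\log F(1-f,\ f\cosh2\sigma)\le\log F(a_t)+6\sigma^2f.$$

The original expectation exceeds the modified one by $q$ times the expected second difference of $\log F$ at $\tilde a(-d^*,\xi)$, $\tilde a(0,\xi)$, $\tilde a(d^*,\xi)$. These points differ only in the second coordinate, with step at least $e^{-2B}\beta f/(2s)$.

On the segment between them, each coordinate is within a factor $e^{2B}$ of the corresponding coordinate of $a_t$. So a point $a$ on it has $|a|\le e^{2B}$ and $f':=a_2/|a|\le e^{4B}f$. Direct differentiation gives

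$$-\partial_2^2\log F(a)\ge\Big(\frac{\partial_2F}{F}\Big)^2+\frac{\zeta(f')(1-f')^2}{|a|\,F}\ge\frac{1+\zeta(f')}{8|a|^2}\ge\frac{\kappa}{8e^{4B}(e^{4B}f+\delta)}.$$

The middle step uses $F\le2|a|$ and the fact that $\zeta(f')>0$ forces $f'<1/2$. This proves (9).

**Step 4: parameters.** Take

$$\kappa=\frac12\max\Big\{T^{-1/3},\ \frac{\gamma}{\log(e+\gamma^3T)}\Big\},\qquad\sigma^2=b_2\kappa,\qquad\delta=\frac1{24\sigma\sqrt T},$$

where $b_2=\min\{\sigma_0^2,\ 1/576,\ b_1/(6e^{4B}+6)\}$. Then $\kappa/\delta\le(\kappa^3T)^{1/2}$, and

$$\int\zeta\le\kappa\log_+(\kappa/\delta)\le\frac\kappa2\log_+(\kappa^3T)\le\gamma.$$

The right side of (9) is nonpositive for $f\ge\delta$, and at most $6\sigma^2\delta$ otherwise. Since $F(a_1)\le1+\gamma$ and $(1-\gamma)S_T\le F(\hat a_T)$,

$$\mathbb E\log S_T\le c+6\sigma^2\delta T=c+\sigma\sqrt T/4.$$

Together with (8), this gives $R_T\ge\frac14\sqrt{b_2\kappa T}-c$, which is the claimed bound for $T\ge T_0$. $\square$

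## A.7. Proof of the Upper Bound in Theorem 3.7

Fix the price sequence. For each of the $N=\binom ms$ supports, form a *fund* that spreads its initial wealth uniformly over all constant rebalanced portfolios on that support, as in Blum & Kalai (1999).

If $u,u'$ lie on that support, then $(1-\delta)u+\delta u'$ earns at least $1-3\delta$ times as much as $u$ in each period. To see this, discard the part held in $u'$, rebalance as $u$ does, and restore the weights using (3). Such portfolios have uniform measure $\delta^{s-1}$. With $\delta=1/(6T)$, the best fund is therefore within $s\log(6T)$ of the benchmark in logarithmic wealth.

For two strategies with logarithmic wealths $Y_t=\log V_t$ and $Y'_t=\log V'_t$, put $G=Y'-Y$. The first *epoch* starts at time 1. An epoch starting at $\tau$ is completed at the first $t$ with $|G_t-G_\tau|\ge\ell$, and the next one starts there. Let $n$ be the number of epochs completed by time $T+1$.

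**Lemma A.3.** *For $0<\eta\le1/(20\ell)$, there is a randomized strategy that always holds the portfolio of one fund and has the following property. If $Y,Y'$ come from two independent runs of it and $Y^i$ from fund $i$, then*

$$\max_iY^i_{T+1}-\mathbb EY_{T+1}\le\frac{\log N}\eta+18\ell+120\,\eta\ell^2\,\mathbb En.$$

*Proof.* Put $g_t^i=Y^i_{t+1}-Y^i_t$. Starting from $r_1^i=z_1^i=0$, define probability vectors $\pi_t$ and scores by

$$\pi_{t,i}\propto e^{\eta z_t^i},\qquad r_{t+1}^i=r_t^i+g_t^i-\sum_j\pi_{t,j}g_t^j.$$

If $|r^i_{t+1}-z^i_t|\ge4\ell$, set $z^i_{t+1}=r^i_{t+1}$ and say that $i$ is *revalued* in period $t$. Otherwise set $z^i_{t+1}=z^i_t$. Thus $|r^i-z^i|<4\ell$ always, and the increments of $z^i$ have size at most $5\ell$.

The strategy holds fund $I_t\sim\pi_t$, with consecutive choices maximally coupled. Let $M$ be its number of switches, and let $Q$ be the expected number of periods in which its fund is revalued. The total variation distance between $\pi_t$ and $\pi_{t+1}$ is at most $\sum_i\pi_{t,i}|e^{\eta(z^i_{t+1}-z^i_t)}-1|$. Hence

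$$\mathbb EM\le6\eta\ell Q. \tag{10}$$

To bound $Q$, we use a scaled truncated variation (Łochowski, 2013):

$$\mathcal V(f)=\max\sum_k\Big(\frac{|f_{b_k}-f_{a_k}|}{2\ell}-1\Big),$$

where the maximum is over possibly empty families of times $a_1<b_1\le a_2<b_2\le\cdots$. This functional is convex and even. If $k$ epochs are completed in $(a,b]$, then $|G_b-G_a|\le2\ell(k+1)$. So $\mathcal V(G)\le n$.

Let $P_t=\sum_{\tau<t}g_\tau^{I_\tau}$, and define $P'$ from the second run. While fund $i$ is held, $P-\mathbb EP$ has the same increments as $r^i$. Two consecutive revaluations within one holding spell therefore contribute at least 1 to $\mathcal V(P-\mathbb EP)$. There are $M+1$ spells, and $Y-P$ has total variation at most $cM\le\ell M/8$. By Jensen's inequality,

$$Q\le\mathbb E\mathcal V(P-\mathbb EP)+\mathbb EM+1\le\mathbb E\mathcal V(P-P')+\mathbb EM+1\le\mathbb En+\tfrac98\mathbb EM+1.$$

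With (10), this gives $Q\le1.6(\mathbb En+1)$.

Telescoping $\log\sum_je^{\eta z_t^j}$ and using $e^u\le1+u+u^2$ for $|u|\le1$,

$$z^i_{T+1}\le\frac{\log N}\eta+\mathbb E\sum_t\big(z^{I_t}_{t+1}-z_t^{I_t}\big)+25\eta\ell^2Q.$$

Replacing $z$ by $r$ in the sum changes it by at most $8\ell(M+1)$ and makes its mean zero. Also $r^i_{T+1}=Y^i_{T+1}-\mathbb EP_{T+1}$. Therefore

$$Y^i_{T+1}-\mathbb EY_{T+1}\le\frac{\log N}\eta+12\ell+(8\ell+c)\mathbb EM+25\eta\ell^2Q\le\frac{\log N}\eta+12\ell+74\eta\ell^2Q.$$

The bound on $Q$ completes the proof. $\square$

The next lemma uses one extra asset to earn a profit in every completed epoch.

**Lemma A.4.** *Fix two strategies, an integer $L\ge1$ and $0<\alpha\le e^{-\ell}/2$. There is a randomized strategy that holds the assets of the first strategy and at most one more, and satisfies*

$$\mathbb E\log S_T\ge Y_{T+1}+\alpha\Big(G_{T+1}+\frac{\ell n}2-2c\Big)-\frac TL\Big(2c\alpha e^\ell+\alpha^2e^{2\ell(L+1)}\Big).$$

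*Proof.* Cut each epoch, online, into windows of $L$ periods, the last possibly shorter. Consider a window $[a,b]$ in an epoch starting at $\tau$. At time $a$, convert the fraction $\alpha_a=\alpha e^{G_a-G_\tau}\le1/2$ of wealth into one token of the second strategy. Keep the rest in the first strategy, and convert the token back at time $b$.

Relative to the first strategy, wealth is multiplied by at least $1+\alpha_a(e^{-2c}W-1)$, where $W$ is the token's growth divided by $e^{Y_b-Y_a}$. We have $0\le W\le e^{\ell(b-a)}$, and $\mathbb EW=e^{G_b-G_a}$ by Lemma 3.3. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the expected logarithm of this factor is at least

$$\alpha\big(e^{-2c}e^{G_b-G_\tau}-e^{G_a-G_\tau}\big)-\alpha^2e^{2\ell(b-a+1)}.$$

The quadratic terms sum to at most $\alpha^2e^{2\ell(L+1)}T/L$, because $e^{2\ell k}/k$ increases for $k\ge1$.

Over an epoch in which $G$ changes by $\Delta$, the linear terms telescope to $\alpha(e^{\Delta-2c}-1)$, less at most $2c\alpha e^\ell$ for each window other than the last. Those windows have length $L$, so there are at most $T/L$ of them in total.

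Finally, $e^u-1\ge u+(|u|-1)_+$. Thus $e^{\Delta-2c}-1$ is at least $\Delta+\ell-4c-1\ge\Delta+\ell/2$ for a completed epoch, and at least $\Delta-2c$ for the unfinished one. Summing over epochs proves the lemma. $\square$

*Proof of the upper bound.* Apply Lemma A.4 to two independent runs of Lemma A.3, with $\eta=\alpha/(240\ell)$. The resulting strategy holds at most $s+1\le K$ assets. We have $\mathbb EG_{T+1}=0$, and the terms in $\mathbb En$ cancel. Hence, with $C$ depending on $B$ and $m$,

$$R_T\le C\Big(\log(6T)+\frac1\alpha+\frac TL\big(\gamma\alpha+\alpha^2e^{2\ell L}\big)\Big).$$

If $\gamma^3T<e^{8\ell}$, take $L=1$ and $\alpha=e^{-2\ell}T^{-1/3}$. This gives $R_T=O(T^{1/3})$.

Otherwise take $L=\lfloor\log(\gamma^3T)/(8\ell)\rfloor$ and $\alpha=\sqrt{L/(\gamma T)}$. Then

$$\alpha e^{2\ell L}\le\frac{e^{4\ell L}}{\sqrt{\gamma T}}\le\gamma,$$

so $\alpha$ is admissible and $R_T=O\big(\log T+\sqrt{\gamma T/L}\big)$. Both cases give the claimed bound. $\square$
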